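# Coupled Learning and Optimization with Nonseparable Endogenous Uncertainty: Minimax Rates and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that couple regression with optimization for stochastic programs with endogenous uncertainty usually model the response as a smooth function of the decision plus decision-independent noise. We remove this assumption. The response may depend on a $p$-dimensional decision and an unobserved random element in any way that is smooth in the decision, and the cost may be any known Lipschitz function. We develop a multiscale scheme that finds an $\epsilon$-approximate directional stationary point from $\widetilde O(\epsilon^{-\max\{4,\,p-1\}})$ samples. This rate is minimax optimal up to logarithms for every $p\ge2$. We then determine which piecewise affine costs escape the curse of dimensionality on a polytope. For convex or concave costs, $\widetilde O(\epsilon^{-6})$ samples suffice in every fixed dimension. Every other piecewise affine cost requires $\Omega(\epsilon^{-(p+1)/2})$ samples, even when the response is affine in the decision, and this exponent is exact for $p\ge17$.

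## 1 Introduction

In many stochastic programming (SP) models the decision changes the distribution of the uncertainty, and this dependence has to be learned from data. We consider the problem

$$\underset{x\in X\subseteq\mathbb R^p}{\text{minimize}}\quad f(x)\triangleq \mathbf E\big[\varphi(x,\widetilde\omega)\big],\qquad \widetilde\omega=m(x,\widetilde\xi)\in\mathbb R^\ell. \tag{1}$$

The cost $\varphi$ is known. The map $m$ and the law of the latent element $\widetilde\xi$ are unknown. A *sample* consists of choosing $x\in X$ and observing $m(x,\xi)$ for a fresh, unobserved copy $\xi$ of $\widetilde\xi$.

Liu, Li and Sen [15] introduced Coupled Learning Enabled Optimization (CLEO) for the additive model

$$m(x,\widetilde\xi)=\psi(x)+\widetilde\xi \tag{2}$$

and for costs that are the sum of a convex and a smooth function. CLEO fits $\psi$ by local linear regression in a trust region and uses the residuals as scenarios. It is an alternative to the Predict-then-Optimize (PO) scheme, in which all data are collected first.

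Residuals can be moved from one decision to another because of (2). This fails when, for example, customers differ in their sensitivity to price. The question raised in [15] is broader than (2), and we phrase it as follows: *if nothing but smoothness is known about the latent dependence, which costs can be optimized efficiently, and with how much data?*

The table gives our answer, as the exponent of $1/\epsilon$ in the number of samples needed for $\epsilon$-approximate directional stationarity on a polytope.

| Cost | Additive model (2) | General model (1) |
|---|---|---|
| Convex or concave, plus smooth | at most $6$ | at most $6$ |
| Any piecewise affine $h(\omega)$ that is neither convex nor concave | at most $6$ | at least $(p+1)/2$, with equality for $p\ge17$ |
| Lipschitz, worst case | at most $6$ | exactly $\max\{4,p-1\}$ |

Our contributions are as follows.

1. We develop a multiscale algorithm, M-CLEO, which needs neither residuals nor convexity. It splits the cost into bands and regresses each band with its own bandwidth and sample size.

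2. We determine the minimax sample complexity of (1) in every dimension $p\ge2$, up to logarithms (Theorem 11). For $p\le5$, the general problem is no harder than a smooth, strongly convex problem with additive noise. For $p\ge5$, the number of random responses needed is, up to logarithms, no larger than the number of *exact* objective values needed by a black-box method.

3. We prove a dichotomy for piecewise affine costs (Theorem 12). The exponent stays bounded as $p$ grows if and only if the cost is convex or concave. No such distinction exists under (2).

4. We show that both features of the coupled approach are necessary. PO needs $\Omega(\epsilon^{-(p+4)})$ samples, and an adaptive method that treats the cost as a noisy black box needs $\Omega(\epsilon^{-(p+3)})$ (Proposition 10).

### 1.1 Problem setting

We make three assumptions.

**(A1)** The map $m$ is measurable. For every $\xi$, the map $m(\cdot,\xi)$ is differentiable on $X$, and its Jacobian is bounded by $L$ and $L$-Lipschitz. Moreover, $\mathbf E\exp(\|m(x,\widetilde\xi)\|^2/L^2)\le2$ for every $x\in X$.

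**(A2)** The cost $\varphi:\mathbb R^p\times\mathbb R^\ell\to\mathbb R$ is $L$-Lipschitz.

**(A3)** The set $X\subseteq[0,1]^p$ is convex and compact with nonempty interior, and $p\ge2$.

Assumption (A1) covers heteroscedastic noise, random coefficients and mixtures of latent types. The response need not have a density, and $m$ need not be identifiable. The inclusion in (A3) is a normalization.

We call $\varphi$ *weakly convex* if $\varphi+\frac L2\|\cdot\|^2$ is convex, and *weakly concave* if $-\varphi$ is weakly convex. We call it *DC* if $\varphi=\varphi_1-\varphi_2$ with known $L$-Lipschitz, weakly convex $\varphi_1,\varphi_2$. Piecewise affine functions are understood to be continuous with finitely many pieces. They are DC for large $L$: adding a large multiple of the sum of the distances to the hyperplanes that separate the pieces makes them convex. DC costs also arise as recourse functions [14].

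**Example: Sales under a capacity limit**

Let $x$ be a promotion plan over $p$ channels. The latent demand is $\widetilde\omega=\widetilde A+\widetilde B^\top x$, where the base demand and the sensitivities are random. Sales are nonnegative and limited by a unit capacity, so the cost is

$$h(\omega)=-\min\{\max\{\omega,0\},1\}.$$

If $\widetilde B$ is deterministic, or if either truncation is dropped, then $\widetilde O(\epsilon^{-6})$ samples suffice. With random sensitivities and both truncations, $\Omega(\epsilon^{-(p+1)/2})$ samples are necessary in the worst case.

### 1.2 Literature review

**Learning the response.** The guarantee in [15] is asymptotic. Shen and Liu [18] obtain $\widetilde O(\epsilon^{-5})$ samples for weakly convex costs under (2) with $\psi\in C^3$. Sun and Yu [19] prove consistency of residual-based PO schemes with nonparametric predictors. Jagadeesan et al. [11] show that observing responses, and not only costs, helps in regret minimization. Nonparametric estimation of random coefficient distributions is studied in [9].

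**Derivative-free methods.** Methods that use only cost values allow general dependence. Their dimension-free exponents concern smooth objectives [7] or Goldstein stationarity [13], which can hold far from every approximate directional stationary point. Kornowski and Shamir [12] show that the stronger goal takes exponentially many queries in the dimension for black-box Lipschitz functions. Our hard objectives use their idea of a narrow hidden descent channel. The new difficulty is to produce the channel from a known cost and affine responses, and to hide it from a method that sees the responses. We do this with densities perturbed along a hidden direction, in the spirit of [5].

**Algorithmic tools.** Our trust region rule adapts gradient flow trapping [3, 10] and its combination with descent [21], which were developed for smooth functions and exact values. The telescoping estimator is related to multilevel Monte Carlo for parametric integration [6]. That method evaluates one random element at several parameters, which is impossible here. We also use the regularization of DC functions by Moreau envelopes [8, 20], and the idea of sampling first and then exploring a small sublevel set [2, 16].

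## 2 The M-CLEO algorithm

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball and $\partial Q$ for the boundary of $Q$. Positive constants $c,C$ may change from line to line. They depend only on $p,\ell,L,X$, on the regression order $k$ below, and on $h$ when a fixed cost $h$ is discussed. We write $A\lesssim B$, or $A=\widetilde O(B)$, if $A\le C\log^C(1/\epsilon)\,B$. All bounds are for sufficiently small $\epsilon$, and all accuracies are at least $\epsilon^3$.

"With high probability" means with probability at least $1-\epsilon^a$, where the constant $a$ can be made as large as needed. Our algorithms make polynomially many subroutine calls, each with fresh samples. By a union bound, we may argue on the event that all calls succeed. A run that exceeds its sample budget is halted.

The objective $f$ is Lipschitz. Define

$$f'(x;d)\triangleq\liminf_{t\downarrow0}\frac{f(x+td)-f(x)}t,\qquad \chi(x)\triangleq\sup\{-f'(x;d):x+d\in X,\ \|d\|\le1\}.$$

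For directionally differentiable $f$, this is the stationarity measure of [15]. As is standard in nonsmooth optimization [4, 18], we ask for a point close to one where the measure is small.

**Definition 1.** A point $\widehat x\in X$ is *$\epsilon$-stationary* if some $y\in X$ satisfies $\|y-\widehat x\|\le\epsilon$ and $\chi(y)\le\epsilon$.

**Definition 2.** The *sample complexity* $N_\varphi(\epsilon)$ is the least $N$ for which some adaptive, possibly randomized method draws at most $N$ samples and returns an $\epsilon$-stationary point with probability at least $2/3$, for every response model satisfying (A1).

### 2.2 Multiscale regression models

Let $\varphi^s$ be the convolution of $\varphi$, in both arguments, with a fixed smooth probability kernel scaled to radius $s$. Put $f^s(x)\triangleq\mathbf E\,\varphi^s(x,m(x,\widetilde\xi))$. Then $\varphi^s$ is $L$-Lipschitz, $|\varphi^s-\varphi|\le Ls$, and $\|D^k\varphi^s\|\le Cs^{1-k}$.

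Fix an order $k\ge2$. The choice $k=2$ gives local linear regression and suffices for Theorem 11. Suppose that $S\subseteq X$ lies in a $q$-dimensional cube of side $r\le4$. We wish to learn $f^\sigma$ on $S$ to accuracy $\eta$, where $\eta\le\sigma\le1$. Put $I=\lceil\log_2(1/\sigma)\rceil$ and $s_j=\max\{2^{-j},\sigma\}$, and define the bands

$$\Delta_0=\varphi^{1},\qquad \Delta_j=\varphi^{s_j}-\varphi^{s_{j-1}}\quad(1\le j\le I).$$

They sum to $\varphi^\sigma$, and $|\Delta_j|\le Cs_j$ for $j\ge1$. Rough bands therefore have small variance. Each band can be evaluated on a sample because the response is observed.

With $\nu=c\eta/(I+1)$, choose the bandwidths and sample sizes

$$\delta_j=\min\{\sqrt\nu,\ s_j(\nu/s_j)^{1/k}\},\qquad n_j=\lceil C(s_j/\nu)^2\log(1/\epsilon)\rceil. \tag{3}$$

Fix points $u^i\in X$ on which interpolation by polynomials of degree less than $k$ is uniquely solvable. For band $j$, cover $S$ by at most $C(1+r/\delta_j)^q$ balls $\mathcal B(z,\delta_j)$ with $z\in S$. For each ball, draw $n_j$ samples at every node $z+\delta_j(u^i-z)\in X$, and interpolate the sample means of $\Delta_j$. The model $\widehat f(x)$ is the sum over $j$ of the fitted polynomial of a ball containing $x$.

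### 2.3 Trust region subproblems

Let $\pi\ge0$ be a known convex, 1-Lipschitz penalty, and write $F=f+\pi$. A *search* of a compact set $S$ with accuracy $\eta$ returns $y\in S$ with $F(y)\le\min_SF+\eta$. A single value of $F$ can be estimated within $\eta$ from $\lesssim\eta^{-2}$ samples.

Given a point $x$ and a finite union $S$ of compact convex pieces, the step $\mathrm{Improve}(x,S,\pi,\eta)$ works as follows. It searches each piece with accuracy $\eta/2$ and estimates $F$ within $\eta/8$ at $x$ and at the points found. It moves to the point with the smallest estimate if that estimate is more than $\eta/4$ below the estimate at $x$. Otherwise it stays at $x$. The smallest estimate is at most $\min_SF+5\eta/8$, so in both cases the output $x^+$ satisfies

$$F(x^+)\le F(x),\qquad F(x^+)\le\min_SF+\eta. \tag{4}$$

If $S$ is empty, the step returns $x$.

### 2.4 M-CLEO algorithm

The algorithm moves a trust region while its boundary offers enough decrease. It then contracts the region around a trapped stationary point. Only sets of dimension at most $p-1$ are searched.

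**Algorithm 1** M-CLEO

*Initialization:* $x\in X$, a radius $R\le2$, and $J=\max\{0,\lceil\log_2(2\sqrt pR/\epsilon)\rceil\}$.

*Descent:*

1. Set $Q=x+[-R,R]^p$ and $x^+=\mathrm{Improve}(x,\ \partial Q\cap X,\ \frac\epsilon4\|\cdot-x\|_\infty,\ \epsilon R/8)$.
2. If $x^+\ne x$, set $x=x^+$ and return to line 1.
3. Set $\pi=\frac\epsilon2\|\cdot-x\|_\infty$ and $r=R$.

*Contraction, repeated $J$ times:*

4. Tile $Q$ by closed cubes of side $r/3$. Let $S$ be the union of their boundaries, intersected with $X$.
5. Set $x^+=\mathrm{Improve}(x,S,\pi,\epsilon r/(12J))$. Choose a tile containing $x^+$, and let $T$ be the concentric cube of side $r$.
6. Replace $(x,Q,\pi,r)$ by $(x^+,\ Q\cap T,\ \pi+\frac\epsilon{2J}\|\cdot-x^+\|_\infty,\ r/2)$.

*Output:* $x$.

In line 4, each side of the box $Q$ is a multiple of $2r/3$ and is at most $2r$. Hence the tiling exists, and $S$ consists of at most $7p$ convex pieces.

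## 3 Complexity analysis of the M-CLEO algorithm

Section 3.1 bounds the number of samples needed for one search. Section 3.2 shows that the output is stationary and adds up these costs.

### 3.1 Accuracy of the regression models

**Proposition 3.** *With high probability, the model of Section 2.2 satisfies $\sup_S|\widehat f-f^\sigma|\le\eta$. The number of samples is*

$$\lesssim\ \eta^{-2}+r^q\eta^{-2-q/2}+(r/\sigma)^q(\sigma/\eta)^{2+q/k}. \tag{5}$$

*In particular, $S$ can be searched with accuracy $\eta$ using*

$$\lesssim\ \eta^{-2}+r^q\eta^{-2-q/2}+(r/\eta)^q \tag{6}$$

*samples.*

*Proof.* Fix a band $j$ and a center $z$, and let $d_j(x)=\mathbf E\,\Delta_j(x,m(x,\widetilde\xi))$. Replacing $m(\cdot,\xi)$ by its linearization at $z$ changes the integrand by at most $C\|x-z\|^2$. The new integrand has $k$th derivatives in $x$ bounded by $Cs_j^{1-k}$. The expectation of its Taylor polynomial is therefore a polynomial $P$ of degree less than $k$ with

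$$|d_j(x)-P(x)|\le C\big(\|x-z\|^2+s_j^{1-k}\|x-z\|^k\big),\qquad x\in X.$$

By (3), this is at most $C\nu$ on $\mathcal B(z,\delta_j)\cap X$ and at the nodes.

The centered observations of $\Delta_j$ are sub-Gaussian with parameter $Cs_j$. For $j\ge1$ this follows from boundedness, and for $j=0$ from (A1) and (A2). Hence, with high probability, every sample mean is within $\nu$ of its expectation.

The map $x\mapsto z+(x-z)/\delta_j$ sends the nodes to the fixed points $u^i$ and sends the ball into a fixed bounded set. The Lagrange polynomials are thus bounded by a constant on the ball. It follows that the fitted polynomial is within $C\nu$ of $d_j$ there. Summing over $j$ gives the accuracy claim.

Band $j$ uses

$$\lesssim\ \big(1+r^q\eta^{-q/2}+(r/s_j)^q(s_j/\eta)^{q/k}\big)(s_j/\eta)^2$$

samples. After expanding, each term is a power of $s_j$, so it is largest at $s_j=1$ or at $s_j=\sigma$. This gives (5). For (6), take both the scale and the accuracy equal to $c\eta$, and minimize $\widehat f+\pi$ on $S$ to within $c\eta$. ∎

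The last term of (6) can be reduced for structured costs. By (A1),

$$\|m((1-t)x+ty,\xi)-(1-t)m(x,\xi)-tm(y,\xi)\|\le\tfrac L2t(1-t)\|x-y\|^2,\qquad t\in[0,1].$$

Consequently, if $\varphi$ is weakly convex, then $f+C\|\cdot\|^2$ is convex on $X$. Noisy derivative-free convex minimization is well understood [1]. We need the following elementary version, which tolerates biased values.

**Lemma 4.** *Let $G$ be continuous and convex on a compact convex set $S\subseteq\mathbb R^p$, with $\max G-\min G\le C$. Given an oracle for $G$ with error at most $\nu$, one can find $y\in S$ with $G(y)-\min G\lesssim\nu$ using $\lesssim1$ oracle calls.*

**Proposition 5.** *Let $\varphi$ be DC and fix $\gamma>0$. Let $S\subseteq X$ be compact, convex and contained in a $q$-dimensional cube of side $r\le4$. Let $\eta\le\min\{r,1/4\}$. Using*

$$\lesssim\ \eta^{-2}+r^q\eta^{-2-q/2}+(r/\eta)^{1+q/2+\gamma} \tag{7}$$

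*samples, one can compute, with high probability, a list of points of $S$ and estimates within $\eta$ of their $F$-values, with the following property. For every local minimizer $x$ of $F$ on $S$, some listed $y$ satisfies*

$$\|y-x\|\le\sqrt{r\eta},\qquad F(y)\le F(x)+\eta.$$

Both proofs are in the Appendix. The listed point with the smallest estimate gives a search with accuracy $3\eta$.

### 3.2 Sample complexity of finding a stationary point

**Lemma 6.** *Suppose that all calls satisfy (4). Then every move in the descent phase decreases $f$ by at least $\epsilon R/4$, and the output of Algorithm 1 is $\epsilon$-stationary.*

*Proof.* The first claim is the first inequality of (4). For the second, we show that from line 3 onward, $F=f+\pi$ satisfies

$$x\in Q\cap X,\qquad F(x)<F(y)\quad\text{for all }y\in\partial Q\cap X. \tag{8}$$

At line 3, the second inequality of (4) gives $f(x)\le f(y)+3\epsilon R/8$ on $\partial Q\cap X$. This implies (8).

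Let $Q^+$ and $F^+$ denote the objects after line 6, and let $y\in\partial Q^+\cap X$. If $y\in\partial Q$, then

$$F^+(y)\ge F(y)>F(x)\ge F(x^+)=F^+(x^+).$$

Otherwise $y\in\partial T$. Then $y\in S$ and $\|y-x^+\|_\infty\ge r/3$, so

$$F^+(y)\ge F(x^+)-\frac{\epsilon r}{12J}+\frac{\epsilon r}{6J}>F^+(x^+).$$

Thus (8) is preserved.

At termination, $Q$ has diameter at most $\epsilon$ and $\pi$ is $\epsilon$-Lipschitz. By (8), a minimizer $y$ of $F$ on $Q\cap X$ lies in the interior of $Q$. It is therefore a local minimizer of $f+\pi$ on $X$, which gives $\chi(y)\le\epsilon$. ∎

**Theorem 7.** *Under (A1)–(A3), an $\epsilon$-stationary point can be found with high probability using the following numbers of samples.*

*(a) $\widetilde O(\epsilon^{-\max\{4,p-1\}})$, for every cost.*

*(b) $\widetilde O(\epsilon^{-6})$ in each of three cases: $\varphi$ is weakly convex; $\varphi$ is weakly concave and $X$ is a polytope; the response satisfies (2).*

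*(c) $\widetilde O(\epsilon^{-\max\{4,(p+3)/2\}})$, if $\varphi$ is DC.*

*(d) $\widetilde O(\epsilon^{-(p+1)/2-\gamma})$ for any fixed $\gamma>0$, if $\varphi$ is DC and $p\ge17$.*

*Proof.* (a) Take $R=2$. Then $\partial Q\cap X$ is empty in line 1, so there are no descent moves. The contraction makes $O(\log(1/\epsilon))$ searches with $q=p-1$, radius $r\in[c\epsilon,2]$ and accuracy $c\epsilon r/J$. By (6), each costs

$$\lesssim\ (\epsilon r)^{-2}+\epsilon^{-(p+3)/2}r^{(p-5)/2}+\epsilon^{-(p-1)}. \tag{9}$$

The first term is $O(\epsilon^{-4})$. The second is $O(\epsilon^{-4})$ if $p\le5$. If $p\ge5$, it is $O(\epsilon^{-(p+3)/2})$, and $(p+3)/2\le p-1$.

(b) Take $R=c_0\epsilon$ with $c_0$ small. Then $J=0$, and there are $O(\epsilon^{-2})$ moves. It suffices to perform each search, with accuracy $\eta=\epsilon R/16$, using $\lesssim\eta^{-2}$ samples. The penalty is constant on $\partial Q$, and errors of size $CR^2$ are an arbitrarily small fraction of $\eta$ when $c_0$ is small.

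For weakly convex $\varphi$, apply Lemma 4 to $f+C\|\cdot-x\|^2$, with sample means as the oracle. For weakly concave $\varphi$, the concave function $f-C\|\cdot-x\|^2$ attains its minimum at one of the $O(1)$ vertices of the piece, and we estimate these values directly.

Under (2), we use a residual model as in [15]. Linear interpolation of sample means, as in Proposition 3, gives $\widehat\psi$ within $CR^2+c\eta$ of $\psi$ on $Q\cap X$. Draw $n=\lceil C\eta^{-2}\log(1/\epsilon)\rceil$ further responses $\omega^i=\psi(x)+\xi^i$ at $x$. The model

$$y\mapsto\frac1n\sum_i\varphi\big(y,\ \omega^i+\widehat\psi(y)-\widehat\psi(x)\big)$$

is within $\eta/4$ of $\frac1n\sum_i\varphi(y,\psi(y)+\xi^i)$. The latter function is $C$-Lipschitz. A union bound over a $c\eta$-net shows that it is uniformly within $\eta/4$ of $f$. Minimizing the model performs the search.

(c) Repeat (a) with (7) and $\gamma=1$. The last term of (9) becomes $\epsilon^{-(p+3)/2}$.

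Part (d) needs a randomized warm start and is proved in the Appendix. ∎

## 4 Lower bounds and the dichotomy

In this section, $L$ is at least a constant depending on $p$, $X$ and, where relevant, $h$. We translate $X$ so that $\mathcal B(0,2\rho)\subseteq X$ for some $\rho\in(0,1]$. Scalar responses are padded with zeros if $\ell>1$.

Each hard family is indexed by a vector $v$ drawn uniformly from the unit sphere. For $x\ne0$, let $u=x/\|x\|$, and let $\alpha\in[0,\pi]$ be the angle between $u$ and $v$. The density of $\alpha$ is proportional to $\sin^{p-2}\alpha$, so for $0<w\le1$,

$$\mathbf E_v\,(1+w^{-1}\sin\alpha)^{-p}\le Cw^{p-1}. \tag{10}$$

### 4.1 Information and geometry

**Lemma 8.** *Let $P_v(x)$ be the law of an observation at $x$ in instance $v$, and let $P_0(x)$ be a reference law. Suppose that each fixed point is $\epsilon$-stationary for a set of $v$ of probability at most $1/6$. If a method with queries $x_1,\dots,x_N$ succeeds on every instance with probability at least $2/3$, then*

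$$\sum_{n=1}^N\mathbf E_0\,\mathbf E_v\,\mathrm{KL}\big(P_0(x_n)\,\|\,P_v(x_n)\big)\ge\tfrac12,$$

*where $\mathbf E_0$ refers to a run on the reference law.*

*Proof.* Under the reference law, the output is independent of $v$, so it is correct with probability at most $1/6$. The total variation distance between the two transcripts is therefore at least $1/2$ on average over $v$. Apply Pinsker's inequality, Jensen's inequality and the chain rule for KL divergence. ∎

**Lemma 9.** *Let $f(x)=f(0)+\lambda\|x\|g(\alpha)$ be Lipschitz, with $\lambda>0$. Suppose that, for constants $c_0,C_0$ and a parameter $w$:*

*(i) $g(0)\le-c_0$;*

*(ii) $g(\alpha)\ge c_0$ whenever $\sin\alpha\ge C_0w$;*

*(iii) if $|g(\alpha)|<c_0$, then $0<\alpha<\pi$ and $|g'(\alpha)|\ge c_0$.*

*If $\epsilon<c_0\rho\lambda$ and $w,\epsilon$ are small enough, then each fixed point is $\epsilon$-stationary for a set of $v$ of probability at most $1/6$.*

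*Proof.* We find a feasible direction of length $\rho$ with derivative at most $-c_0\rho\lambda$ in three cases.

- At $y=0$, take $\rho v$.
- If $y\neq0$ and $g(\alpha)\ge c_0$, take $-\rho y/\|y\|$. It is feasible by convexity.
- If $0<\|y\|\le\rho$ and $g(\alpha)<c_0$, every direction of length $\rho$ is feasible. Take $\rho y/\|y\|$ if $g(\alpha)\le-c_0$. Otherwise use (iii) and a direction perpendicular to $y$ in the plane of $y$ and $v$.

Thus $\chi(y)\le\epsilon$ forces $\|y\|>\rho$ and $\sin\alpha<C_0w$. An $\epsilon$-stationary point is therefore nonzero and makes an angle $O(w+\epsilon)$ with $v$ or $-v$. The probability of this event tends to zero with $w+\epsilon$. ∎

To verify (i)–(iii), we will use a smooth function $\Psi$ on $[0,\infty)$ with $\Psi(0)>0$ and $\Psi(\infty)=0$. By Sard's theorem it has a regular value $\tau\in(0,\Psi(0))$. By compactness, there are $c_1\in(0,\tau)$ and $C_1$ such that

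$$\Psi(0)\ge\tau+c_1,\qquad \Psi\le\tau-c_1\ \text{ on }[C_1,\infty),\qquad |\Psi'|\ge c_1\ \text{ wherever }|\Psi-\tau|<c_1. \tag{11}$$

The next proposition provides benchmarks. Its proof, in the Appendix, uses standard arguments in the style of [17] for (a) and [12] for (b).

**Proposition 10.** *Consider methods that find an $\epsilon$-stationary point with probability at least $2/3$.*

*(a) For $\varphi(x,\omega)=\omega$, additive Gaussian noise and smooth, strongly convex $\psi$, every method needs $\Omega(\epsilon^{-4})$ samples. If the sampling points do not depend on the observations, it needs $\Omega(\epsilon^{-(p+4)})$.*

*(b) A method that only observes values of an unknown Lipschitz objective needs $\Omega(\epsilon^{-(p+3)})$ values with standard Gaussian noise, and $\Omega(\epsilon^{-(p-1)})$ exact values.*

### 4.2 Lipschitz costs

Let $\varrho$ denote the uniform density on $\mathcal B(0,1)$.

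**Theorem 11.** *For every $p\ge2$, with the supremum taken over the costs satisfying (A2),*

$$c\,\epsilon^{-\max\{4,p-1\}}\ \le\ \sup_\varphi N_\varphi(\epsilon)\ \lesssim\ \epsilon^{-\max\{4,p-1\}}.$$

*Proof.* By Theorem 7(a) and Proposition 10(a), only the lower bound $c\epsilon^{-(p-1)}$ remains.

*The instances.* Fix a nonzero smooth radial function $\beta$, supported in $\mathcal B(0,1/2)$, with $0\le\beta\le\varrho/2$ and a nonnegative Fourier transform. A small multiple of the self-convolution of a radial bump has these properties. Define

$$\Psi(\|\zeta\|)=\tfrac12\int\beta(b)\cos(b^\top\zeta)\,db.$$

Then $\Psi\ge0$, and $\Psi$ and $\Psi'$ decay faster than any power. Choose $\tau$ as in (11).

The response is $\widetilde\omega=B^\top x$, where $B$ has the density

$$\varrho_v(b)=\varrho(b)+\beta(b)\sin(b^\top v/w).$$

The cost does not depend on $v$. For $|\omega|\le\|x\|$ and $x\neq0$, it is

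$$\varphi(x,\omega)=w\|x\|\Big(\tau-\sin\frac{\omega}{w\|x\|}\Big).$$

Extend it by clipping $\omega$ to $[-\|x\|,\|x\|]$, with $\varphi(0,\cdot)=0$. It is continuous, and its partial derivatives in $\omega$ and $\|x\|$ are bounded by $1$ and $1+w(\tau+1)$. Hence (A2) holds.

*The objective.* The symmetry of $\varrho$ and the product formula for sines give $f(x)=w\|x\|g(\alpha)$, where

$$g(\alpha)=\tau-\Psi\Big(\frac{2\sin(\alpha/2)}w\Big)+\Psi\Big(\frac{2\cos(\alpha/2)}w\Big).$$

If $2\sin(\alpha/2)\ge C_1w$, then $g(\alpha)\ge c_1$. For the remaining angles, the last term and its derivative tend to zero uniformly as $w\to0$. By (11), conditions (i)–(iii) of Lemma 9 hold with $c_0=c_1/2$ and $C_0=C_1$. Take $w=C\epsilon$ with $c_0\rho w>\epsilon$.

*The information.* Use $B\sim\varrho$ as the reference. A sample at $0$ carries no information, and a sample at $x\ne0$ is equivalent to $B^\top u$. The density of $B^\top u$ differs from the reference density by

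$$D(z)=\int\beta_2(z,y)\sin\frac{z\cos\alpha+y\sin\alpha}w\,dy,$$

where $\beta_2$ is the two-dimensional marginal of $\beta$. This function is bounded and supported in $[-1/2,1/2]$. Integrating by parts $p$ times in $y$ gives $|D|\le C(1+w^{-1}\sin\alpha)^{-p}$.

Since $\varrho_v\ge\varrho/2$, the density of $B^\top u$ is at least $c$ on $[-1/2,1/2]$. Bounding KL by the chi-square divergence and using (10), we obtain

$$\mathbf E_v\,\mathrm{KL}(P_0(x)\|P_v(x))\le C\,\mathbf E_v\!\int D^2\le Cw^{p-1}.$$

Lemma 8 gives $N\ge c\epsilon^{-(p-1)}$. ∎

### 4.3 Piecewise affine costs

The cost in the preceding proof oscillates and depends on $\epsilon$. We now show that one convex kink and one concave kink of a fixed cost already cause a curse of dimensionality.

**Theorem 12.** *Let $X$ be a polytope, and let $\varphi(x,\omega)=h(\omega)$ with $h$ piecewise affine.*

*(a) If $h$ is convex or concave, then $N_\varphi(\epsilon)\lesssim\epsilon^{-6}$.*

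*(b) Otherwise $N_\varphi(\epsilon)\ge c\,\epsilon^{-(p+1)/2}$, even if every $m(\cdot,\xi)$ is known to be affine. For $p\ge17$,*

$$N_\varphi(\epsilon)=\epsilon^{-(p+1)/2+o(1)}.$$

*Proof.* The upper bounds are Theorem 7(b) and (d). For the lower bound, we set the two kinks against each other so that their large contributions cancel.

*The kinks.* Since $h$ is not concave, its restriction to some line has a breakpoint where the slope increases. Since it is not convex, some restriction has a breakpoint where the slope decreases. Hence there are points $\omega_\pm$, short vectors $e_\pm$, and numbers $l_\pm$ and $a_\pm>0$ such that

$$h(\omega_\pm+te_\pm)=h(\omega_\pm)+l_\pm t\pm a_\pm|t|,\qquad |t|\le\sqrt p.$$

Let $B$ and $B'$ be symmetric random vectors in $\mathcal B(0,1)$. Let the response be $\omega_++(B^\top x)e_+$ with probability $a_-/(a_++a_-)$, and $\omega_-+(B'^\top x)e_-$ otherwise. Then

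$$f(x)=f(0)+a\big(\mathbf E|B^\top x|-\mathbf E|B'^\top x|\big),\qquad a=\frac{a_+a_-}{a_++a_-}. \tag{12}$$

*The coefficients.* Put $K=2p$. Fix an even $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta^{(K-2)}(0)>0$. Fix a small, nonzero, smooth radial bump $\beta\ge0$ on $v^\perp\cong\mathbb R^{p-1}$, supported within radius $1/8$. Let $\beta_1$ be its one-dimensional marginal. For $w\le1/8$,

$$\varrho_v(b)=\varrho(b)-\vartheta^{(K)}(b^\top v/w)\,\beta\big(b-(b^\top v)v\big)$$

is a symmetric probability density. Define

$$\Psi(\zeta)=2\int\vartheta^{(K-2)}(y\zeta)\beta_1(y)\,dy.$$

This function is smooth, with $\Psi(0)>0$ and $\Psi(\infty)=0$. Choose $\tau$ as in (11).

Let $B_0\sim\varrho$ and $\mu=\mathbf E|B_0^\top u|$, which does not depend on $u$. Let $s=\min\{1,w/U\}$, where $U$ is uniform on $(0,1)$ and independent of $B_0$. We take $B$ to be an equal mixture of $\varrho_v$ and the law of $sB_0$. The second component serves only to mask the perturbation. Finally, let

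$$B'=\tfrac12\big(1+\mathbf Es-\tau w^2/\mu\big)B_0,$$

whose law does not depend on $v$.

*The objective.* For $\alpha<\pi/2$, two integrations by parts in $t$ give

$$\iint|t\cos\alpha+y\sin\alpha|\,\vartheta^{(K)}(t/w)\beta_1(y)\,dt\,dy=w^2\cos\alpha\ \Psi(w^{-1}\tan\alpha).$$

By (12), $f(x)=f(0)+\frac a2w^2\|x\|g(\alpha)$, where

$$g(\alpha)=g(\pi-\alpha)=\tau-\cos\alpha\ \Psi(w^{-1}\tan\alpha)\quad(\alpha<\pi/2),\qquad g(\pi/2)=\tau.$$

If $\tan\alpha\ge C_1w$, then $g(\alpha)\ge c_1$. If $0\le\tan\alpha<C_1w$, then

$$g=\tau-\Psi+O(w^2),\qquad g'=-\frac{\Psi'}{w\cos\alpha}+O(w),$$

where $\Psi$ and $\Psi'$ are evaluated at $w^{-1}\tan\alpha$. By (11), Lemma 9 applies with $c_0=c_1/2$, $C_0=C_1$ and $\lambda=aw^2/2$. Take $w^2=C\epsilon$ with $C$ large.

*The information.* For the reference law, replace $\varrho_v$ by $\varrho$. By data processing, it suffices to bound the divergence between the two laws of $B^\top u$. Their densities differ by $D/2$, where $D$ is the density of the image of the signed measure $\vartheta^{(K)}(t/w)\beta_1(y)\,dt\,dy$ under $z=t\cos\alpha+y\sin\alpha$. It is supported in $[-\sigma,\sigma]$, where

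$$\sigma=w+\tfrac18\sin\alpha\le\tfrac14.$$

If $\sin\alpha\le w$, then $|\cos\alpha|\ge1/2$, and eliminating $t$ gives $|D|\le C$. Otherwise, eliminating $y$ gives

$$D(z)=\frac1{\sin\alpha}\int\vartheta^{(K)}(t/w)\,\beta_1\Big(\frac{z-t\cos\alpha}{\sin\alpha}\Big)dt,$$

and $K$ integrations by parts give $|D|\le C(w/\sin\alpha)^{K+1}$. In both cases, $|D|\le C(w/\sigma)^K$.

The event $2\sigma\le s\le4\sigma$ has probability at least $w/(4\sigma)$. On this event, $sB_0^\top u$ has conditional density at least $c/\sigma$ on $[-\sigma,\sigma]$. Hence $B^\top u$ has density at least $cw/\sigma^2$ there. The chi-square bound now yields

$$\mathrm{KL}(P_0(x)\|P_v(x))\le C\sigma\Big(\frac w\sigma\Big)^{2K}\frac{\sigma^2}w=Cw^2\Big(\frac w\sigma\Big)^{2K-3}.$$

Since $2K-3\ge p$, inequality (10) bounds the average over $v$ by $Cw^{p+1}$. Lemma 8 gives $N\ge cw^{-(p+1)}\ge c\epsilon^{-(p+1)/2}$. ∎

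Shifting the response by a known linear function of $x$ extends Theorem 12 to recourse costs of the form $h(\omega-Tx)$.

## 5 Conclusions

Learning and optimization can be coupled without an additive noise model. For Lipschitz costs, the minimax sample exponent is $\max\{4,p-1\}$. Among piecewise affine costs, exactly the convex and the concave ones have an exponent that stays bounded as the dimension grows.

These results count samples, not arithmetic operations, and their constants and logarithmic powers depend on $p$. We do not claim that the exponent $6$ is optimal. For the hard piecewise affine costs with $p\le16$, we only locate the exponent between $(p+1)/2$ and $\max\{4,(p+3)/2\}$.

## 6 Appendix

**Proof of Lemma 4.** First let $S$ be an interval. Query the trisection points $t_1<t_2$ of the current interval, and discard the outer third next to the larger reported value. Suppose the left third is discarded. Then $G(t_2)-G(t_1)\le2\nu$, so convexity gives $G\ge G(t_1)-2\nu$ on that third. The other case is symmetric. Each step thus raises the minimum by at most $2\nu$.

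After $n$ steps, return the point $y$ of the remaining interval nearest to the midpoint of $S$. Let $t^*$ minimize $G$ on the remaining interval. Then $y$ lies between $t^*$ and an endpoint of $S$ whose distance from $t^*$ is at least half the length of $S$. Convexity gives $G(y)\le G(t^*)+C(2/3)^n$. Taking $n=\lceil C\log(1/\epsilon)\rceil$ proves the claim for intervals.

In higher dimension, apply this procedure to the convex function $t\mapsto\min\{G(x):x\in S,\ x_1=t\}$. By induction, $\lesssim1$ calls give its value, and a nearly optimal point of the slice, with error $\lesssim\nu$. ∎

**Proof of Proposition 5.** Let $f_i(x)=\mathbf E\,\varphi_i(x,m(x,\widetilde\xi))$. Write $F=F_1-F_2$, where

$$F_1=f_1+C\|\cdot\|^2+\pi,\qquad F_2=f_2+C\|\cdot\|^2$$

are convex and Lipschitz on $X$.

We first build a cheap oracle. Put $\sigma=\sqrt{r\eta}$, choose $k\ge\max\{2,p/(2\gamma)\}$, and let $\nu=\eta/\log^C(1/\epsilon)$. Learn $f_1^\sigma$ and $f_2^\sigma$ on $S$ with accuracy $\nu$. By (5), the cost is within (7). Since $|\varphi_i-\varphi_i^\sigma|\le L\sigma$, the remainder $f_i-f_i^\sigma$ can be estimated within $\nu$ at any point from $\lesssim(\sigma/\eta)^2=r/\eta$ samples. At this price per call, we have an oracle for $F_i$ with error $2\nu$.

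For $z$ in the affine hull of $S$, define

$$e_i(z)=\min_{x\in S}\Big\{F_i(x)+\frac{\|x-z\|^2}{2r}\Big\},\qquad H=e_1-e_2,$$

and let $P_i(z)$ be the minimizer. The proximal maps $P_i$ are 1-Lipschitz. Hence $\nabla H=(P_2-P_1)/r$ is $(2/r)$-Lipschitz. We use three facts.

(H1) If $y$ is $\eta$-optimal for $e_1(z)$, then $F(y)\le H(z)+\eta$, because $y$ is feasible for $e_2(z)$. Strong convexity also gives $\|y-P_1(z)\|\le\sqrt{2r\eta}$.

(H2) At every $x\in S$, the function $F_2|_S$ has a subgradient $g$ that is parallel to the affine hull and has $\|g\|\le C$. The point $z(x)=x+rg$ satisfies $P_2(z(x))=x$. Since $x$ is feasible for $e_1$, we get $H(z(x))\le F(x)$.

(H3) If $x$ is a local minimizer of $F$ on $S$, then

$$F_1(y)-F_1(x)\ge F_2(y)-F_2(x)\ge g^\top(y-x)$$

for $y\in S$ near $x$. By convexity, $g$ is a subgradient of $F_1|_S$ at $x$. Hence $P_1(z(x))=x$ and $\nabla H(z(x))=0$.

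Take a $\sqrt{r\eta}$-net of the $Cr$-neighborhood of $S$ in its affine hull, with at most $C(r/\eta)^{q/2}$ points. For each net point $z$, use Lemma 4 to find an $\eta$-optimal point for $e_1(z)$. List this point and estimate its value. The total cost is $\lesssim(r/\eta)^{1+q/2}$.

Let $x$ be a local minimizer, let $z$ be the net point nearest to $z(x)$, and let $y$ be the point listed for $z$. By (H2) and (H3), $H(z)\le F(x)+\eta$ and $\|P_1(z)-x\|\le\sqrt{r\eta}$. By (H1), $F(y)\le F(x)+2\eta$ and $\|y-x\|\le3\sqrt{r\eta}$. Replacing $\eta$ by $\eta/9$ completes the proof. ∎

**Proof of Theorem 7(d).** Put

$$N=\epsilon^{-(p+1)/2},\qquad R=\epsilon^{2/(p-5)},\qquad \eta=\epsilon R.$$

By (7), each search that Algorithm 1 makes with this initial radius costs

$$\lesssim\ \epsilon^{-4}+\epsilon^{-(p+3)/2}R^{(p-5)/2}+N\epsilon^{-\gamma}\ \lesssim\ N\epsilon^{-\gamma}.$$

It remains to reduce the number of descent moves to a constant.

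*Step 1: a point with a small sublevel set.* Use the preceding notation with $S=X$, $r=1$ and $\pi=0$. Let $Z$ be a ball of constant radius that contains $\mathcal B(z(x),1)$ for every $x\in X$. Draw $n=\lceil N\eta^2\rceil$ independent uniform points $z_i\in Z$, and put $\theta=\min_iH(z_i)$. The set $\{z\in Z:H(z)<\theta\}$ has relative volume greater than $t$ with probability at most $(1-t)^n$. With high probability, its volume is therefore $\lesssim1/n$.

For each $i$, find an $\eta$-optimal point for $e_1(z_i)$ by Lemma 4 with plain sample means, and estimate its $f$-value within $\eta$. This costs $\lesssim n\eta^{-2}\lesssim N$. By (H1), the point $x^0$ with the smallest estimate satisfies $f(x^0)\le\theta+3\eta$.

A *cell* is a nonempty intersection of $X$ with a closed cube of the grid of side $\sqrt\eta$. Call a cell *low* if it contains a point $x$ with $f(x)\le f(x^0)-5\eta$. For such a point, (H2) gives $H(z(x))\le\theta-2\eta$. Since $\nabla H$ is 2-Lipschitz, $H<\theta$ on a half of the ball $\mathcal B(z(x),\sqrt\eta)$.

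Choose one such half ball for each low cell. The map $P_2$ sends it to within $\sqrt\eta$ of the cell, so each point of $Z$ lies in $O(1)$ of the half balls. Comparing volumes, the number of low cells is

$$\lesssim\ \eta^{-p/2}/n\ \le\ \eta^{-2-p/2}/N. \tag{13}$$

*Step 2: an enclosing set.* Run Algorithm 1 from $x^0$. If its descent phase ends in fewer than 40 moves, let it finish, and we are done. Otherwise stop it after 40 moves, at a point $x^1$ with $f(x^1)\le f(x^0)-10\eta$.

Let $\widehat v$ estimate $f(x^1)$ within $\eta$. To *examine* a cell, estimate the minimum of $f$ on it within $\eta$ by Proposition 5. Declare it *active* if the estimate is at most $\widehat v+3\eta$. Start by examining a cell containing $x^1$. Whenever a cell is declared active, examine all cells whose cubes touch its cube. Let $W$ be the union of the examined cells.

Every active cell has minimum at most $f(x^1)+5\eta$, so it is low. Every examined cell with minimum at most $f(x^1)$ is active. Consequently,

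$$x\in W,\quad f(x)\le f(x^1)\quad\Longrightarrow\quad X\cap\mathcal B(x,\sqrt\eta)\subseteq W. \tag{14}$$

By (7) with $q=p$ and $r=\sqrt\eta$, one examination costs $\lesssim\eta^{-(p+2)/4}\epsilon^{-\gamma}$. By (13), all examinations together cost

$$\lesssim\ \eta^{-(3p+10)/4}\,\epsilon^{-\gamma}/N.$$

Since $\eta=\epsilon^{(p-3)/(p-5)}$, this is $\lesssim N\epsilon^{-\gamma}$ whenever $(3p+10)(p-3)\le4(p+1)(p-5)$. That inequality is $p^2-17p+10\ge0$, which holds for $p\ge17$.

*Step 3: trapping inside $W$.* Compute $x^2=\mathrm{Improve}(x^1,W,0,\eta)$, within the same sample bound as the examinations. Run Algorithm 1 from $x^2$ with $X$ replaced by $W$ in lines 1 and 4. To search $S\cap W$ for a convex piece $S\subseteq X$, apply Proposition 5 to $S$ and discard the listed points outside $W$.

We check that (4) still holds. Its first inequality depends only on the value estimates. It implies that the current point always satisfies $F(x)\le f(x^1)$.

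For the second inequality, let $x^*$ minimize $F$ on $S\cap W$. If $F(x^*)\ge F(x)$, there is nothing to prove for this piece. Otherwise $f(x^*)\le F(x^*)\le f(x^1)$. By (14), $x^*$ is then a local minimizer of $F$ on $S$. The listed point that Proposition 5 associates with $x^*$ lies within $\sqrt{2R\eta}\le\sqrt\eta$ of it. By (14) again, that point lies in $W$ and is not discarded. This proves (4).

Since $f(x^2)\le\min_Wf+\eta$, there are at most four descent moves. The proof of Lemma 6 gives a local minimizer $y$ of the final $F$ on $W$, within $\epsilon$ of the output and with $f(y)\le f(x^1)$. By (14), $y$ is also a local minimizer on $X$. Hence $\chi(y)\le\epsilon$, and the total cost is $\lesssim N\epsilon^{-\gamma}$. ∎

**Proof of Proposition 10.** (a) Let $\beta$ be a smooth bump supported in $\mathcal B(0,1)$ and equal to $1$ on $\mathcal B(0,1/2)$. For $z\in\mathcal B(0,\rho/2)$ and small $b>0$, put

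$$\psi_v(x)=\tfrac12\|x-z\|^2-c_0b\,v^\top(x-z)\,\beta\big((x-z)/b\big).$$

For a small constant $c_0$, the Hessian has eigenvalues in $[1/2,3/2]$, and the minimizer is $x^*=z+c_0bv$. The direction of length $\rho$ from $y$ toward $x^*$ is feasible, so $\chi(y)\ge\frac\rho2\|y-x^*\|$. Every $\epsilon$-stationary point therefore lies within $(1+2/\rho)\epsilon$ of $x^*$. Lemma 8 applies with $b=C\epsilon$ for a large $C$.

Use standard Gaussian noise and the reference $\frac12\|x-z\|^2$. The divergence per sample is at most $Cb^4$, and it vanishes outside $\mathcal B(z,b)$. This gives $N\ge c\epsilon^{-4}$. If the sampling points do not depend on the observations, averaging over $z$ gives a center for which the expected number of them in $\mathcal B(z,b)$ is at most $CNb^p$. Then $N\ge c\epsilon^{-(p+4)}$.

(b) Let $\lambda=C\epsilon$ with $C$ large, and let $\Gamma$ be the segment from $0$ to $\lambda v$. Put

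$$G_v(x)=\operatorname{dist}(x,\Gamma)+\lambda\big(\|x-\lambda v\|-\lambda\big),\qquad f_v(x)=\min\{\lambda\|x\|,\ G_v(x)\}.$$

Let $y\ne\lambda v$. If $G_v$ attains the minimum at $y$, then $f_v$ decreases toward $\lambda v$ at rate at least $\lambda$. Otherwise $y\ne0$, and $f_v$ decreases toward $0$ at rate $\lambda$. Thus $\chi(y)\ge\rho\lambda>\epsilon$, and every $\epsilon$-stationary point lies within $\epsilon$ of $\lambda v$.

The triangle inequality gives

$$\lambda\|x\|-G_v(x)\le2\lambda\min\{\|x\|,\lambda\}-\|x\|\sin\alpha.$$

So $f_v$ differs from the reference $\lambda\|x\|$ by at most $2\lambda^2$, and only where $\sin\alpha<2\lambda$. For fixed $x$, this event has probability at most $C\lambda^{p-1}$.

With Gaussian noise, the average divergence per query is at most $C\lambda^{p+3}$, and Lemma 8 gives the first bound. With exact values, the run on $f_v$ coincides with the reference run except with probability $CN\lambda^{p-1}$. The reference run succeeds with probability at most $1/6$, which gives the second bound. ∎
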